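# First-Order Methods for Nonmonotone Affine Variational Inequalities on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trust-region optimality conditions for a matrix $A$ that need not be symmetric, that is, the variational inequality of an arbitrary affine map on the Euclidean ball. For normalized data and exact arithmetic, we determine how many matrix-vector products it takes to reach residual $\varepsilon$ in high dimension.

- With products by $A$ alone, the answer is $\exp((\pi/2+o(1))/\varepsilon)$. A deterministic Krylov method attains it in every dimension, and randomization does not improve the exponent.
- With products by $A$ and $A^T$, the deterministic complexity is $\Theta(\varepsilon^{-2})$.
- With both products and randomization, it is $\varepsilon^{-1}$ up to factors logarithmic in $1/\varepsilon$ and the dimension.

We apply these solvers to unconstrained equations $F(y)=0$ where $F$ and its Jacobian are Lipschitz and the Minty condition holds. This class includes nonconvex-nonconcave min-max problems satisfying those assumptions. We find a point with $\|F(y)\|\le\varepsilon$ using $\widetilde O(\varepsilon^{-3/2})$ evaluations of $F$, improving on the $\varepsilon^{-2}$ guarantee of the extragradient method. The exponent $3/2$ is optimal for deterministic algorithms.

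## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$, with no assumption of symmetry or definiteness. We seek $x$ such that

$$
\|x\|\le1\quad\text{and}\quad (Ax+b)^T(y-x)\ge0\ \text{ for all }\|y\|\le1. \tag{P.vi}
$$

Solutions are the fixed points of $x\mapsto\Pi(x-Ax-b)$, where $\Pi$ projects onto the unit ball, so they exist by Brouwer's theorem. We call $x$ an *$\varepsilon$-solution* if, for some $\lambda$,

$$
\|(A+\lambda I)x+b\|\le\varepsilon,\qquad \lambda\ge0,\qquad \|x\|\le1,\qquad\lambda(1-\|x\|)=0. \tag{1}
$$

Throughout we assume $\|A\|\le1$ and $\|b\|\le1$. For general data on a ball of radius $R$, replace $\varepsilon$ by $\varepsilon/\max\{R\|A\|,\|b\|\}$.

For symmetric $A$, (P.vi) describes the stationary points of the trust-region problem. Carmon and Duchi [1] show that first-order methods solve that problem globally at nearly dimension-free rates that match the convex case. They then use this to beat gradient descent on general nonconvex functions with Lipschitz Hessian.

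Linearizing a game or a system of equations gives a nonsymmetric matrix. There is then no objective to decrease and no hidden convex problem. We ask how much of the symmetric theory survives.

### 1.1 Outline of methods and contributions

The table gives the number of products needed for an $\varepsilon$-solution. Each lower bound holds in a dimension polynomial in the bound itself.

| Access | Upper bound | Lower bound |
|---|---|---|
| $A$ only | $O(\varepsilon^{-3}e^{\pi/(2\varepsilon)})$, deterministic | $e^{(\pi/2-o(1))/\varepsilon}$, even if randomized |
| $A$ and $A^T$, deterministic | $O(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2})$ |
| $A$ and $A^T$, randomized | $O(\varepsilon^{-1}(\log^2\frac1\varepsilon+\log d))$ | $\Omega(\varepsilon^{-1})$ |

**Krylov subspace methods.** The first row is the usual oracle model for variational inequalities, in which an algorithm only evaluates the map. It covers extragradient, optimistic and Anderson-accelerated methods.

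Since $A$ may be far from normal, its spectrum does not control polynomial approximation. We instead view the logarithm of the GMRES residual as a function of a complex shift. If the Krylov subspace contains no solution, this function is nearly harmonic in a thin strip, and the maximum principle gives a contradiction. When the error may be proportional to $\lambda$, the strip becomes a sector and the bound becomes polynomial.

**Methods with transposes.** With access to $A^T$, we follow the solution of $(A+\lambda I)x=-b$ as $\lambda$ decreases. If the linear solver stalls, we reverse direction to locate an approximate null vector. Measured by the standard gap function, this method needs $O(\varepsilon^{-1}\log\frac1\varepsilon)$ products, within a logarithm of the familiar rate for monotone problems.

**Randomization.** For the residual (1), a single random vector gives a nearly quadratic speedup over every deterministic method, already in dimension $O(\varepsilon^{-2})$.

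**A first-order method for Minty problems.** Suppose $F$ is $\beta$-Lipschitz, has $\rho$-Lipschitz Jacobian, and has a Minty point within distance $D$ of the initial point. For small $\varepsilon$, we show that the deterministic complexity of finding $y$ with $\|F(y)\|\le\varepsilon$ is

$$
\Theta\big(\beta\rho^{1/2}D^2\varepsilon^{-3/2}\big)
$$

when products with the Jacobian and its transpose are available. Evaluations of $F$ alone achieve the same rate up to logarithmic factors.

### 1.2 Prior work

Computing fixed points of general Lipschitz maps takes a number of evaluations exponential in the dimension [11]. For linear equations, the first-order theory goes back to Nemirovski [15]. The potential-theoretic view of Krylov methods is surveyed in [10]. Completing a solution with an approximate null vector is the classical treatment of the trust-region "hard case" [14].

Under the Minty condition, extragradient methods need $O(\beta^2D^2\varepsilon^{-2})$ evaluations [7, 9]. Lin and Jordan [13] and Vyas and Bullins [19] give higher-order methods whose second-order versions take $O(\varepsilon^{-1})$ iterations. Each iteration solves a regularized linearization that need not be monotone. Our outer loop has the same iteration count and uses the projection step of Solodov and Svaiter [18]. What we add is a dimension-free implementation and a lower bound on the total cost. We know of no earlier dimension-free first-order rate better than $\varepsilon^{-2}$ for this class.

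### 1.3 Recent work

The closest result is due to Anagnostides, Panageas and Yan [2]. They solve (P.vi) by bisection on $\lambda$, using direct linear solves and kernel computations. The method of Section 5 is a matrix-free version of such a bisection.

Dereziński, Epperly and Meyer [8], Shamir [16], and Chen et al. [4] prove matrix-vector lower bounds for linear systems against randomized algorithms. Our randomized lower bounds use the Krylov simulation technique of those papers, which originates with Chewi et al. [5]. A hard linear system does not by itself give a hard instance of (P.vi), because the algorithm may use any multiplier $\lambda\ge0$.

### 1.4 Paper organization

Section 2 fixes notation. Sections 3–5 treat the three rows of the table, and Section 6 treats nonlinear equations. Section 7 compares the results with the symmetric case. Longer proofs are in the appendices.

## 2 Preliminaries and solution structure

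**Notation.** Norms are Euclidean or operator norms, and $C,c>0$ denote universal constants. We write

$$
A_\lambda=A+\lambda I,\qquad \mathcal K_t(A,b)=\operatorname{span}\{b,Ab,\dots,A^{t-1}b\}.
$$

The *residual of $x$ at $\lambda$* is $\|A_\lambda x+b\|$. Algorithms know $b$, work in exact arithmetic, and are charged only for oracle calls.

It is useful to let the accuracy depend on the multiplier. A *tolerance* is a nondecreasing, 1-Lipschitz function $\tau:[0,\infty)\to(0,\infty)$ with $\tau(0)\le1$. A *$\tau$-solution* satisfies (1) with $\tau(\lambda)$ in place of $\varepsilon$.

There are two ways to move an approximate solution of the linear system to the sphere.

**Lemma 2.1.** *Let $\|x\|\le1$, and let $x$ have residual at most $\delta$ at $\lambda$.*

1. *If $\|x'\|\ge1$ and $x'$ has residual at most $\delta$ at $\lambda$, then so does some unit vector on the segment $[x,x']$.*
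2. *If $\|v\|=1$, then some unit vector $x+tv$ has residual at most $\delta+\|A_\lambda v\|$ at $\lambda$.*

*Proof.* The first claim follows from convexity of the residual. For the second, $\max\{\|x+v\|,\|x-v\|\}\ge1$, so $\|x+tv\|=1$ for some $|t|\le1$. ∎

Large shifts are easy. For complex $z\ne0$,

$$
x=-\sum_{i<t}\frac{(-A)^ib}{z^{i+1}}\quad\text{satisfies}\quad A_zx+b=(-A/z)^tb. \tag{2}
$$

For real $z\ge2$, this point lies in the unit ball and has residual at most $2^{-t}$.

## 3 Krylov subspace methods

Using $t$ products with $A$, the Arnoldi process determines the restriction of $A$ to $\mathcal K_t(A,b)$. If that subspace contains a $\tau$-solution, we can therefore find one with no further products.

### 3.1 Convergence guarantees

**Theorem 3.1.** *Let $\|A\|,\|b\|\le1$, in any dimension.*

1. *For $0<\varepsilon\le1/4$, the subspace $\mathcal K_t(A,b)$ contains an $\varepsilon$-solution whenever*
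$$t\ge C\varepsilon^{-3}e^{\pi/(2\varepsilon)}.$$
2. *Let $0<a\le1/10$, $0<s\le1/2$ and $\tau(\lambda)=(1-a)(\lambda+s)$. Then $\mathcal K_t(A,b)$ contains a $\tau$-solution whenever*
$$t\ge C\big(a^{-2}+\log\tfrac1s\big)(4/s)^{1+4\sqrt a}.$$

The proof is in Appendix A, and its idea is as follows. Let $\|b\|e^{-u(z)}$ be the least residual in the Krylov subspace at shift $z$. Then $u\ge0$, and $u$ grows linearly in $t$ outside the unit disk.

Decrease $\lambda$ from infinity for as long as this residual stays small. If no solution appears, Lemma 2.1 shows that $A_\lambda$ is bounded below on the subspace. That bounds the Laplacian of $u$, independently of $t$, in a strip of half-width about $\varepsilon$. The maximum principle then carries the large values of $u$ along the strip, losing a factor $e^{\pi/(2\varepsilon)}$ per unit length. For large $t$, the residual therefore stays small all the way to $\lambda=0$.

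### 3.2 A matching lower bound

**Theorem 3.2.** *For every $\gamma\in(0,\pi/2)$ and all sufficiently small $\varepsilon$, there is a dimension $d=e^{O(1/\varepsilon)}$ with the following property. For every randomized algorithm making at most $e^{(\pi/2-\gamma)/\varepsilon}$ products with $A$, there is an instance with $A$ normal and $\|A\|,\|b\|\le1$ on which it finds an $\varepsilon$-solution with probability at most $1/4$.*

See Appendix B for the proof. Since $\log d=O(1/\varepsilon)$, the theorem also rules out any bound polynomial in $1/\varepsilon$ and $\log d$.

## 4 Deterministic methods with transposes

### 4.1 Convergence guarantees

Our basic step is a standard Chebyshev iteration on the normal equations (cf. [15]). It either makes progress or explains why it cannot.

**Lemma 4.1.** *Let $\|M\|\le4$, $g\in\mathbb R^d$ and $0<\delta\le1$. With $O(1/\delta)$ products by $M$ and $M^T$, we can find either*

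- *a **correction**: a vector $h$ with $\|Mh+g\|\le\|g\|/2$; or*
- *an **obstruction**: a unit vector $\ell$ with $\|M^T\ell\|\le\delta$.*

*Proof.* Let $k$ be the least odd integer with $k\ge8/\delta$. The identity

$$
p(y^2)=\frac{\sin(k\arcsin(y/4))}{ky/4}
$$

defines a polynomial $p$ of degree $(k-1)/2$. It satisfies $p(0)=1$ and $y|p(y^2)|\le\delta/2$ on $[0,4]$.

The vector $w=p(MM^T)g$ has the form $g+Mh$, where $h$ is computable with $O(k)$ products. Moreover, $\|M^Tw\|\le\delta\|g\|/2$. Return $h$ if $\|w\|\le\|g\|/2$, and otherwise return $w/\|w\|$. ∎

An obstruction is an approximate *left* null vector, while Lemma 2.1 needs a *right* one. The second phase of the following method converts one into the other.

**Theorem 4.2.** *For every tolerance $\tau$, a deterministic algorithm finds a $\tau$-solution using*

$$
O\Big(\int_0^3\frac{d\lambda}{\tau(\lambda)^2}\Big)
$$

*products with $A$ and $A^T$. In particular, $O(\varepsilon^{-2})$ products suffice for an $\varepsilon$-solution when $\varepsilon\le1$.*

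*Proof.* Set $\lambda_0=0$, $\delta_j=\tau(\lambda_j)/8$ and $\lambda_{j+1}=\lambda_j+\delta_j$, and stop at the first $m$ with $\lambda_m\ge2$. Then

$$
\lambda_m\le3,\qquad\delta_m\le\tfrac12,\qquad\delta_j\le\delta_{j+1}\le\tfrac98\delta_j.
$$

Write $M_j=A_{\lambda_j}$.

*Descent.* We construct points $x_j$ in the ball with residual at most $2\delta_j$ at $\lambda_j$. Formula (2) provides $x_m$ at cost $O(1/\delta_m)$.

Given $x_{j+1}$, the vector $g=M_jx_{j+1}+b$ has norm at most $2\delta_{j+1}+\delta_j\le4\delta_j$. Apply Lemma 4.1 to $(M_j,g,\delta_j)$. If it returns a correction $h$, then $x_j=x_{j+1}+h$ has residual at most $2\delta_j$.

If $\|x_j\|>1$, Lemma 2.1(1) gives a unit vector with residual at most $4\delta_j$, and we stop. Otherwise we continue. If we reach $x_0$, it is a $\tau$-solution with multiplier zero.

*Ascent.* Suppose instead that step $j$ returns an obstruction $\ell_j$. For $i=j+1,j+2,\dots$, apply Lemma 4.1 to $(M_i,\ell_{i-1},\delta_i)$. If it returns an obstruction, call it $\ell_i$ and continue. All singular values of $M_m$ are at least $1$, so some $i\le m$ returns a correction $h$. It satisfies

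$$
\|M_ih\|\le\tfrac32,\qquad \ell_{i-1}^TM_ih\le-\tfrac12.
$$

We also have $\|M_i^T\ell_{i-1}\|\le2\delta_{i-1}\le2\delta_i$, so $\|h\|\ge1/(4\delta_i)$. Hence $v=h/\|h\|$ satisfies $\|M_iv\|\le6\delta_i$. Lemma 2.1(2), applied to the stored point $x_i$, gives a unit vector with residual at most $8\delta_i=\tau(\lambda_i)$.

*Cost.* Each index is visited at most twice, so the cost is $O(\sum_{j\le m}1/\delta_j)$. For $j<m$ we have $\int_{\lambda_j}^{\lambda_{j+1}}\tau^{-2}\ge1/(81\delta_j)$, and $1/\delta_m\le1/\delta_{m-1}$. ∎

Another standard accuracy measure is

$$
\operatorname{gap}(x)=\max_{\|y\|\le1}(Ax+b)^T(x-y)=(Ax+b)^Tx+\|Ax+b\|.
$$

**Corollary 4.3.** *For $0<\varepsilon\le1/2$, a deterministic algorithm finds a point of the ball with $\operatorname{gap}(x)\le\varepsilon$ using $O(\varepsilon^{-1}\log\frac1\varepsilon)$ products with $A$ and $A^T$.*

*Proof.* Apply Theorem 4.2 with the tolerance $\tau(\lambda)=\max\{\varepsilon/2,\sqrt{\lambda\varepsilon}\}$, and let $e=A_\lambda x+b$. If $\lambda=0$, the gap is at most $2\|e\|\le\varepsilon$. Otherwise $\|x\|=1$, and

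$$
\operatorname{gap}(x)=e^Tx-\lambda+\|e-\lambda x\|\le\min\Big\{2\|e\|,\frac{\|e\|^2}{2\lambda}\Big\}\le\varepsilon.\qquad∎
$$

### 4.2 A matching lower bound

**Theorem 4.4.** *Let $0<\varepsilon\le1/8$, $n=\lfloor1/(16\varepsilon^2)\rfloor$ and $d\ge3n$. Every deterministic algorithm needs at least $n-1$ products with $A$ and $A^T$ to find an $\varepsilon$-solution of some instance with $\|A\|,\|b\|\le1$.*

The hard matrix is a truncated creation operator of the harmonic oscillator. Its shifts have no approximate right null vectors that avoid the last coordinate. See Appendix C.1.

## 5 Randomizing away the search

A square matrix and its transpose have the same singular values. An obstruction therefore certifies that an approximate right null vector exists, and a random starting vector can find it.

**Theorem 5.1.** *For $\varepsilon,p\in(0,1/2]$, a randomized algorithm finds an $\varepsilon$-solution with probability at least $1-p$ using*

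$$
O\Big(\frac1\varepsilon\Big[\log^2\frac1\varepsilon+\log\frac dp\Big]\Big)
$$

*products with $A$ and $A^T$. Conversely, for small $\varepsilon$ and some $d=O(\varepsilon^{-5})$, success probability above $1/4$ requires $\Omega(1/\varepsilon)$ products, even for skew-symmetric $A$.*

*Proof.* Let $\delta=\varepsilon/4$. To *test* $\lambda\in[0,2)$, start from $x=0$ and repeatedly apply Lemma 4.1 to the current residual vector. After $O(\delta^{-1}\log\delta^{-1})$ products, we have an obstruction or a point with residual at most $\delta$.

Call $\lambda$ *good* if we have such a point in the unit ball. By (2), the value $2$ is good. If $0$ is good, we are done. Otherwise bisection finds a good $\lambda_+$ and a non-good $\lambda_-$ within distance $\delta$ of each other. The point $x_+$ associated with $\lambda_+$ has residual at most $2\delta$ at $\lambda_-$.

If the test at $\lambda_-$ returned a point outside the ball, Lemma 2.1(1) finishes the proof. Otherwise $M=A_{\lambda_-}$ has least singular value $\sigma\le\delta$.

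We use the Lanczos bound of [12], in the form of [1, Lemma D.2]. If $N\succeq0$ has a unit null vector $v_0$ and $\xi$ is a unit vector, then $\mathcal K_t(N,\xi)$ contains a unit vector $v$ with

$$
v^TNv\le\frac{\|N\|}{16(t-\frac12)^2}\log^2\frac4{(v_0^T\xi)^2}.
$$

Take $N=M^TM-\sigma^2I$, which has the same Krylov subspaces as $M^TM$, and draw $\xi$ uniformly from the sphere. With probability at least $1-p$ we have $(v_0^T\xi)^2\ge p^2/d$. Then $t=O(\delta^{-1}\log(d/p))$ steps find a unit $v$ with $\|Mv\|^2\le2\delta^2$. Lemma 2.1(2) gives a unit vector with residual at most $(2+\sqrt2)\delta\le\varepsilon$.

The lower bound is essentially the one for linear systems [8, 15]. We prove it in Appendix B.3. ∎

## 6 A Jacobian-free projection method

We now use the affine solvers on nonlinear equations.

**Assumption A.** The map $F:\mathbb R^d\to\mathbb R^d$ is $\beta$-Lipschitz, and its Jacobian $J$ is $\rho$-Lipschitz. There is a point $y_\star$ with $\|y_0-y_\star\|\le D$ that satisfies the Minty condition

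$$
F(y)^T(y-y_\star)\ge0\quad\text{for all }y\in\mathbb R^d.
$$

For a problem $\min_{y'}\max_{y''}f$, take $F=(\nabla_{y'}f,-\nabla_{y''}f)$. Evaluations of $F$ are then gradient evaluations, and products with $J$ or $J^T$ are Hessian-vector products.

**Theorem 6.1.** *Let Assumption A hold and let $0<\varepsilon\le\min\{\beta^2/\rho,\rho D^2\}$. Put $\kappa=\beta/\sqrt{\rho\varepsilon}$ and $\Lambda=4+\log\kappa$. Given $\beta$ and $\rho$, a deterministic algorithm finds $z$ with $\|F(z)\|\le\varepsilon$ using either*

1. *$O(\beta\rho^{1/2}D^2\varepsilon^{-3/2}\Lambda^9)$ evaluations of $F$ and no other oracle calls; or*
2. *$O(\rho D^2/\varepsilon)$ evaluations of $F$ and $O(\beta\rho^{1/2}D^2\varepsilon^{-3/2})$ products with $J$ and $J^T$.*

Take $a=\Lambda^{-2}$ for variant 1 and $a=1/2$ for variant 2. Set

$$
r=\sqrt{\frac{a\varepsilon}{9\rho}},\qquad s=\frac{\rho r}{4\beta}=\frac{\sqrt a}{12\kappa},\qquad\tau(\lambda)=(1-a)(\lambda+s).
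$$

**Algorithm 1.** For $k=0,1,2,\dots$:

1. Let $b=F(y_k)/(4\beta r)$ and $A=\tilde J/(4\beta)$, where $\|\tilde J-J(y_k)\|\le\rho r/2$. The matrix $\tilde J$ is never formed; the proof specifies it.
2. If $\|b\|>1$, set $x=-b/\|b\|$. Otherwise compute a $\tau$-solution $x$.
3. Set $z=y_k+rx$. If $\|F(z)\|\le\varepsilon$, return $z$.
4. Set $y_{k+1}=y_k-\dfrac{F(z)^T(y_k-z)}{\|F(z)\|^2}\,F(z)$.

*Proof of Theorem 6.1.* Since $\rho r\le\beta$, we have $\|A\|\le1/2$. If $\|b\|>1$, then $x=-b/\|b\|$ has residual at most $1/2\le\tau(\lambda)$ at $\lambda=\|b\|$. So step 2 always gives a $\tau$-solution. Let $\lambda$ be its multiplier.

*Progress.* Taylor's theorem gives $\|F(z)-F(y_k)-r\tilde Jx\|\le\rho r^2$. Hence $g=F(z)/(4\beta r)$ satisfies

$$
\|g+\lambda x\|\le(1-a)\lambda+2s.
$$

If $\lambda\le4s/a$, then $\|g\|\le2\lambda+2s\le9s/a$. This means $\|F(z)\|\le9\rho r^2/a=\varepsilon$, and the algorithm stops.

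Otherwise $\|x\|=1$ and $\|g+\lambda x\|\le(1-a/2)\lambda$. Squaring yields

$$
-g^Tx\ge\frac{\|g\|^2+a\lambda^2/2}{2\lambda}\ge\sqrt{a/2}\,\|g\|.
$$

Put $w=F(z)/\|F(z)\|$ and $\mu=w^T(y_k-z)$, so that $\mu\ge r\sqrt{a/2}$ and $y_{k+1}=y_k-\mu w$. The Minty condition at $z$ gives $w^T(y_k-y_\star)\ge\mu$. Therefore

$$
\|y_{k+1}-y_\star\|^2\le\|y_k-y_\star\|^2-ar^2/2,
$$

and there are at most $1+18\rho D^2/(a^2\varepsilon)$ iterations.

*Cost of variant 2.* Take $\tilde J=J(y_k)$. Theorem 4.2 solves each subproblem with $O(1/s)=O(\kappa)$ products.

*Cost of variant 1.* Here $a\le1/16$ and $\log(4/s)\le2\Lambda$, so $(4/s)^{4\sqrt a}\le e^8$. By Theorem 3.1(2), $t=O(\kappa\Lambda^5)$ Arnoldi steps suffice.

In these steps, replace each product $J(y_k)q_j$ by

$$
\frac{F(y_k+hq_j)-F(y_k)}h,\qquad h=\frac r{\sqrt t}.
$$

The error $\xi_j$ has norm at most $\rho h/2$. The Arnoldi vectors $q_j$ are orthonormal. As in the usual analysis of inexact Krylov methods [17], the run is therefore an exact Arnoldi process for

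$$
\tilde J=J(y_k)+\sum_j\xi_jq_j^T.
$$

This matrix satisfies $\|\tilde J-J(y_k)\|\le\sqrt t\,\rho h/2=\rho r/2$, as required. Multiplying the cost per iteration by the number of iterations proves both claims. ∎

**Theorem 6.2.** *Let $0<\varepsilon\le c\min\{\beta^2/\rho,\rho D^2\}$. Consider deterministic algorithms whose queries $(y,v)$ return $F(y)$, $J(y)v$ and $J(y)^Tv$. In sufficiently high dimension, every such algorithm needs $\Omega(\beta\rho^{1/2}D^2\varepsilon^{-3/2})$ queries to find $z$ with $\|F(z)\|\le\varepsilon$ for some $F$ satisfying Assumption A.*

See Appendix C.2. Among deterministic methods, variant 2 is thus optimal up to a constant, and variant 1 up to logarithmic factors.

## 7 Discussion

### 7.1 Comparison to the symmetric problem

Dimension-free solvability of (P.vi) survives the loss of symmetry. A polynomial rate for (1) survives only when the algorithm can apply $A^T$, which symmetry provides for free.

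Randomization also changes roles. In [1], it is needed to reach a *global* minimizer in the hard case. Problem (P.vi) has no objective, and deterministic methods always succeed. Here randomization improves the rate.

### 7.2 Comparison of the two tolerances

Theorems 3.2 and 6.1(1) are compatible because the projection step needs little accuracy. It only requires the angle between $F(z)$ and $y_k-z$ to be slightly less than a right angle. This allows a sector that is almost a half-plane, where the Krylov rate is almost that of a monotone problem.

### 7.3 Limitations

We count oracle calls in exact arithmetic and do not analyze rounding errors. Theorem 6.2 concerns deterministic algorithms and general maps $F$. We do not prove it for randomized algorithms or for the subclass of maps arising from min-max problems. Products of several balls, and constrained versions of Theorem 6.1, are not treated here.

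## A Proof of Theorem 3.1

Suppose $\mathcal K_t(A,b)$ contains no $\tau$-solution. Then $\dim\mathcal K_{t+1}(A,b)=t+1$. Otherwise $\mathcal K_t(A,b)$ would be invariant under $A$, and Brouwer's theorem would give an exact solution in it.

The Arnoldi process gives $AQ_t=Q_{t+1}H$ and $b=\|b\|Q_{t+1}e_1$. Here the $Q$ matrices have orthonormal columns, and $H$ is a $(t+1)\times t$ Hessenberg matrix with nonzero subdiagonal.

Let $\bar I$ be the $t\times t$ identity with a zero row appended. For $z\in\mathbb C$, put

$$
M(z)=H+z\bar I,\qquad\sigma(z)=\min_{\|y\|=1}\|M(z)y\|.
$$

The function $\sigma$ is positive and 1-Lipschitz.

Solving $M(z)^Tp(z)=0$ one equation at a time, starting from $p_1(z)=1$, gives a vector of polynomials $p(z)$ that spans the kernel of $M(z)^T$. Define

$$
u(z)=\log\|p(z)\|\ge0.
$$

The range of $M(z)$ is $\{w:p(z)^Tw=0\}$, whose distance from $e_1$ is $1/\|p(z)\|$. So the least residual at shift $z$, over the complexified Krylov subspace, is $\|b\|e^{-u(z)}$. By (2),

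$$
u(z)\ge t\log|z|. \tag{3}
$$

### A.1 Three lemmas

The first lemma is a curvature estimate of the kind used in Cowen–Douglas theory [6]. Below, $\Delta$ denotes the Laplacian.

**Lemma A.1.** *For all $z$, $\Delta u(z)\le2/\sigma(z)^2$.*

*Proof.* Let $p'_\perp$ be the component of $p'$ orthogonal to $p$. Since $p$ is holomorphic,

$$
\Delta u=2\,\frac{\|p'\|^2\|p\|^2-|\langle p',p\rangle|^2}{\|p\|^4}=\frac{2\|p'_\perp\|^2}{\|p\|^2}.
$$

Differentiating $M^Tp=0$ gives $M^Tp'_\perp=-\bar I^Tp$. As $p'_\perp$ is orthogonal to the kernel of $M^T$, we get $\sigma\|p'_\perp\|\le\|p\|$. ∎

**Lemma A.2.** *Let $0<\eta\le1/2$ and $3^{-t}\le\eta\tau(0)$. There is $\lambda_\star>0$ such that*

$$
u(\lambda_\star)\le\log\frac1{\eta\tau(0)}\qquad\text{and}\qquad\sigma(\lambda)\ge(1-\eta)\tau(\lambda)\ \text{ for all }\lambda\ge\lambda_\star.
$$

*Proof.* For real $\lambda$, let $x(\lambda)$ minimize the residual over $\mathcal K_t(A,b)$, and call the minimum $\operatorname{res}(\lambda)$. Both are continuous because $M(\lambda)$ has full column rank. For $\lambda\ge3$,

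$$
\operatorname{res}(\lambda)\le3^{-t}\le\eta\tau(\lambda),\qquad\|x(\lambda)\|\le\frac{1+3^{-t}}{\lambda-1}<1.
$$

Let $\lambda_\star$ be the least nonnegative number such that $\operatorname{res}\le\eta\tau$ on $[\lambda_\star,\infty)$. On this interval $\|x(\lambda)\|\ne1$, since equality would give a $\tau$-solution. By continuity, $\|x(\lambda)\|<1$ throughout the interval.

If $\lambda_\star=0$, then $x(0)$ is a $\tau$-solution. Hence $\lambda_\star>0$ and $\operatorname{res}(\lambda_\star)=\eta\tau(\lambda_\star)\ge\eta\tau(0)$, which proves the first claim. If the second claim failed at some $\lambda$, Lemma 2.1(2) would give a $\tau$-solution in the subspace. ∎

**Lemma A.3.** *Let $L\ge1$ and $K,m\ge0$, and set*

$$
\Omega=\{\zeta:0\le\operatorname{Re}\zeta\le L,\ |\operatorname{Im}\zeta|\le1\}\cup\{|\zeta|\le1/4\}.
$$

*Let $v$ be smooth, with $v\ge0$ and $\Delta v\le K$ on $\Omega$. If $v\ge m$ on the side $\operatorname{Re}\zeta=L$, then*

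$$
m\le Ce^{\pi L/2}\,(v(0)+K).
$$

*Proof.* Write $\zeta=x+iy$. The function $h=v+K(1-y^2)/2$ is nonnegative and superharmonic on $\Omega$. Comparing boundary values on the rectangle, the maximum principle gives

$$
h(\zeta)\ge m\,\frac{\sinh(\pi x/2)\cos(\pi y/2)}{\sinh(\pi L/2)}
$$

there. Now $h(0)$ is at least the average of $h$ over the disk $|\zeta|\le1/4$. Use the displayed bound on the right half of the disk, and $h\ge0$ on the left half. This gives $v(0)+K/2\ge cme^{-\pi L/2}$. ∎

### A.2 Constant tolerance

Take $\tau\equiv\varepsilon$ and $\eta=\varepsilon$. The assumed size of $t$ ensures $3^{-t}\le\eta\tau(0)$. Put

$$
w=(1-2\varepsilon)\varepsilon,\qquad L=\frac{1+\varepsilon}w\le\frac1\varepsilon+6,\qquad v(\zeta)=u(\lambda_\star+w\zeta).
$$

By Lemma A.2, $\sigma(z)\ge\varepsilon^2$ within distance $w$ of $[\lambda_\star,\infty)$. Lemma A.1 then gives $\Delta v\le2\varepsilon^{-2}$ on $\Omega$.

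On the right side of the rectangle, (3) gives $v\ge t\log(1+\varepsilon)\ge t\varepsilon/2$. Also $v(0)\le2\log(1/\varepsilon)$. Lemma A.3 yields $t=O(\varepsilon^{-3}e^{\pi/(2\varepsilon)})$. This is a contradiction when the constant in part 1 is large enough.

### A.3 Proportional tolerance

Take $\tau(\lambda)=(1-a)(\lambda+s)$ and $\eta=a$. Again $3^{-t}\le\eta\tau(0)$. Lemma A.2 gives $\sigma(\lambda)\ge(1-2a)(\lambda+s)$ for $\lambda\ge\lambda_\star$. Put

$$
\theta=\arcsin(1-3a),\qquad L=\frac{\log(4/s)}\theta\ge1,\qquad z(\zeta)=(\lambda_\star+s)e^{\theta\zeta}-s.
$$

We claim that $\sigma(z)\ge a|z+s|$ for $\zeta\in\Omega$.

For $\zeta$ in the rectangle, $z+s$ has argument $\varphi$ with $|\varphi|\le\theta$. Choose $\lambda\ge\lambda_\star$ with $\lambda+s=|z+s|/\cos\varphi$. Then

$$
|z-\lambda|=(\lambda+s)|\sin\varphi|\le(1-3a)(\lambda+s),
$$

so $\sigma(z)\ge a(\lambda+s)\ge a|z+s|$.

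For $|\zeta|\le1/4$, we have $|z-\lambda_\star|\le(e^{\pi/8}-1)(\lambda_\star+s)\le(\lambda_\star+s)/2$. Hence $\sigma(z)\ge0.3(\lambda_\star+s)\ge0.2|z+s|$, which completes the claim.

It follows that $v(\zeta)=u(z(\zeta))$ satisfies

$$
\Delta v=\theta^2|z+s|^2\,\Delta u\le5a^{-2}\quad\text{on }\Omega.
$$

On the right side of the rectangle, $|z+s|\ge4$, so $v\ge t$ by (3). Also $v(0)\le\log(2/(as))$. Lemma A.3 gives

$$
t=O\Big(\big(a^{-2}+\log\tfrac1s\big)(4/s)^{\pi/(2\theta)}\Big).
$$

Finally, $\pi/2-\theta=\arccos(1-3a)\le\frac\pi2\sqrt{3a}$ and $\theta\ge0.77$. So $\pi/(2\theta)\le1+4\sqrt a$, and part 2 follows. ∎

## B Lower bounds for randomized algorithms

### B.1 From measures to hard instances

Write $\operatorname{dist}(z)$ for the distance from $z$ to $[0,\infty)$. The simulation argument below follows [5, 16].

**Lemma B.1.** *Let $\nu$ be a measure of mass at most $1$, supported on $\{|z|\le1:\operatorname{dist}(z)\ge w\}$ for some $w>0$. Let $n\ge1$, and suppose that*

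1. *$\int|q|^2d\nu\ge9\varepsilon^2$ for every complex polynomial $q$ of degree at most $n$ with $q(0)=1$;*
2. *$w(1-\xi)>\varepsilon$, where $\xi=(\int\operatorname{dist}^{-2}d\nu)^{1/2}$.*

*Then, in some dimension $d=O(n^5)$, every randomized algorithm making $n-1$ products with $A$ succeeds with probability at most $1/4$ on some instance with $A$ normal and $\|A\|,\|b\|\le1$. If $\nu$ is supported on the imaginary axis, $A$ is skew-symmetric.*

*Proof.* The hypotheses involve the integrals of $O(n^2)$ continuous real functions. By Carathéodory's theorem, we may assume that $\nu$ has $O(n^2)$ atoms, all in its original support.

Regard the complex space $L^2(\nu)$ as $\mathbb R^m$. Let $B$ be multiplication by $-z$, and let $f$ be the constant function $1$.

Identify $\mathbb R^d$ with the $m\times N$ matrices, where $N=8mn$. Let $A_0X=BX$ and $b_0=fe_1^T$. The instance is $A=UA_0U^T$ and $b=Ub_0$, with $U$ Haar orthogonal.

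*There is no solution on the sphere.* For $\lambda\ge0$, the singular values of $A_\lambda$ are at least $w$, and $\|A_\lambda^{-1}b\|\le\xi$. For every unit $x$,

$$
\|A_\lambda x+b\|\ge w\|x+A_\lambda^{-1}b\|\ge w(1-\xi)>\varepsilon.
$$

A successful output must therefore satisfy $\|Ax+b\|\le\varepsilon$.

*Simulation.* Fix the algorithm's random bits, and sample $U$ only as it is needed. Conditional on its restriction to a subspace, $U$ is a uniformly random isometry between the orthogonal complements of that subspace and its image.

Let $W_t$ be the span of $b$ and the first $t$ queries and answers. Suppose $U^T$ has been sampled on $W_t$. The component of the next query orthogonal to $W_t$ is mapped by $U^T$ to a uniformly random direction orthogonal to $U^TW_t$. Generate that direction by projecting a fresh standard Gaussian matrix $G_{t+1}$. Then apply $A_0$ to the image of the query, and extend $U$ to the result to obtain the answer.

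Let $E_t\subset\mathbb R^N$ be the span of the rows of $G_1,\dots,G_t$. Left multiplication by $B$ keeps rows inside $E_t$. By induction,

$$
U^TW_t\subseteq\{p(B)fe_1^T+Y:\ \deg p\le t,\ \text{the rows of }Y\text{ lie in }E_t\}.
$$

Treat the output $x$ as an $n$th query. Then

$$
U^T(Ax+b)=q(B)fe_1^T+Y,
$$

where $q(0)=1$, $\deg q\le n$, and the rows of $Y$ lie in $E_n$. Projecting the rows onto $E_n^\perp$ and using hypothesis 1 gives

$$
\|Ax+b\|\ge3\varepsilon\,\|P_{E_n^\perp}e_1\|.
$$

By rotation invariance, $\mathbb E\|P_{E_n}e_1\|^2\le mn/N=1/8$. So $\|Ax+b\|\ge3\varepsilon/\sqrt2>\varepsilon$ with probability at least $3/4$. Averaging over the algorithm's random bits gives a fixed $U$ on which it succeeds with probability at most $1/4$. ∎

### B.2 Proof of Theorem 3.2

Fix $\eta\in(0,1/4)$. Constants in this subsection may depend on $\eta$, and $\varepsilon$ is sufficiently small. Put

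$$
w=(1+\eta)\varepsilon,\qquad\omega=\frac{\pi(1-\eta)}{2w},\qquad n=\Big\lfloor\frac\eta2e^{\omega(1-2\eta)}\Big\rfloor,\qquad\psi(z)=\exp\big(-e^{\omega(z-\eta)}\big).
$$

Let $\Gamma$ be the boundary of the union of the square $[-\eta,\eta]^2$ and the channel $[\eta,1-\eta]\times[-w,w]$. It lies in the unit disk. Let $\Gamma_0$ be $\Gamma$ without the segment at $\operatorname{Re}z=1-\eta$ that closes the channel.

On the square, $|\psi|\le e$. In the channel, $\cos(\omega\operatorname{Im}z)\ge\sin(\pi\eta/2)\ge\eta$, so

$$
|\psi(z)|\le\exp\big(-\eta e^{\omega(\operatorname{Re}z-\eta)}\big). \tag{4}
$$

Let $\nu_0$ be the sum of the measure $|\psi(z)||dz|$ on $\Gamma_0$ and the uniform probability measure on the circle $|z+\frac12|=\frac14$. On its support, $\operatorname{dist}\ge w$.

By (4), the two channel walls have total mass at most $2/(\eta\omega)=O(w)$. The right side of the square contributes at most $2e/w$ to $\int\operatorname{dist}^{-2}d\nu_0$. Everywhere else $\operatorname{dist}\ge\eta$. Hence

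$$
\nu_0(\mathbb C)=O(1),\qquad\int\operatorname{dist}^{-2}d\nu_0=O(1/\varepsilon). \tag{5}
$$

Let $\deg q\le n$. Expanding $q$ in powers of $4(z+\frac12)$, which are orthonormal on the small circle, gives

$$
|q(z)|\le2\cdot6^n\|q\|_{L^2(\nu_0)}\qquad\text{for }|z|\le1.
$$

On the closing segment, (4) gives $|\psi|\le e^{-2n}\le6^{-n}$. Thus $|q\psi|\le2\|q\|_{L^2(\nu_0)}$ there.

We have $|\psi(0)|\ge1/e$, and $|z|\ge\eta$ on $\Gamma$. Cauchy's formula, followed by Cauchy–Schwarz on $\Gamma_0$, gives

$$
|q(0)|\le\frac e{2\pi}\Big|\oint_\Gamma\frac{q(z)\psi(z)}z\,dz\Big|\le C_\eta\|q\|_{L^2(\nu_0)}.
$$

So $\nu=9C_\eta^2\varepsilon^2\nu_0$ satisfies hypothesis 1 of Lemma B.1. By (5), its mass is $O(\varepsilon^2)$ and $\xi^2=O(\varepsilon)$, so the other hypotheses hold for small $\varepsilon$. Finally,

$$
\lim_{\varepsilon\to0}\varepsilon\log n=\frac\pi2\cdot\frac{(1-\eta)(1-2\eta)}{1+\eta},
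$$

which exceeds $\pi/2-\gamma$ for small $\eta$. ∎

### B.3 The lower bound in Theorem 5.1

Let $\varepsilon\le1/32$, $w=8\varepsilon$, $n=\lfloor1/(4w)\rfloor$ and $K=\{iy:w\le|y|\le1\}$.

For a polynomial $q$ of degree at most $n$, put $m=\max_{|y|\le1}|q(iy)|$. Bernstein's inequality gives $|q'(iy)|\le2nm$ for $|y|\le w$. Hence $m\le\max_K|q|+m/2$, and so $|q(0)|\le2\max_K|q|$.

By the minimax theorem, some probability measure $\nu_0$ on $K$ satisfies $\int|q|^2d\nu_0\ge1/4$ for every such $q$ with $q(0)=1$. Apply Lemma B.1 to $\nu=36\varepsilon^2\nu_0$, for which $\xi\le3/4$ and $w(1-\xi)\ge2\varepsilon$. Since $A^T=-A$, products with the transpose give no additional information. ∎

## C Lower bounds for deterministic algorithms

Call a differentiable map $G:\mathbb R^n\to\mathbb R^n$ a *chain* if $G_j$ depends only on $x_{j-1},x_j,x_{j+1}$, and $G_j(0)=0$ for $j\ge2$. For $U\in\mathbb R^{d\times n}$ with orthonormal columns $u_j$ and a fixed $\chi\in\{0,1\}$, define

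$$
G_U(y)=UG(U^Ty)+\chi\,(y-UU^Ty).
$$

We use the standard resisting-oracle argument [3, 15].

**Lemma C.1.** *Let $G$ be a chain and $d\ge3n$. Suppose a deterministic algorithm receives $G_U(0)$ and makes $T\le n-2$ queries $(y,v)$. Each query returns $G_U(y)$ and the products of $v$ with the Jacobian at $y$ and its transpose. Then, for some $U$, the output is orthogonal to $u_n$.*

*Proof.* Choose $u_1$ arbitrarily; this determines $G_U(0)$. After query $t$, choose $u_{t+1}$ orthogonal to the earlier columns and to all query vectors so far. Require the same of all later columns.

Then $U^Ty_t$ and $U^Tv_t$ are supported on the first $t$ coordinates. Since $G$ is a chain, the answers depend only on $u_1,\dots,u_{t+1}$. At the end, choose $u_{T+2},\dots,u_n$ orthogonal to the output as well. There is room because $n+2T+1\le d$. ∎

### C.1 Proof of Theorem 4.4

Define $Be_j=4\varepsilon\sqrt j\,e_{j+1}$ for $j<n$, and $Be_n=0$. Then $G(x)=Bx+2\varepsilon e_1$ is a chain. With $\chi=1$, write $G_U(x)=Ax+b$, so that $\|A\|\le1$ and $\|b\|=2\varepsilon$. By Lemma C.1, it suffices to show that no $x\perp u_n$ is an $\varepsilon$-solution.

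The matrix $B^TB-BB^T$ is diagonal, and its first $n-1$ entries equal $16\varepsilon^2$. So if $v_n=0$,

$$
\|(B+\lambda I)v\|^2=\|(B^T+\lambda I)v\|^2+16\varepsilon^2\|v\|^2.
$$

On the orthogonal complement of the range of $U$, the matrix $A_\lambda$ acts as $1+\lambda$. Hence $\|A_\lambda x\|\ge4\varepsilon\|x\|$ for all $\lambda\ge0$ and $x\perp u_n$.

Unit vectors orthogonal to $u_n$ therefore have residual at least $2\varepsilon$. Interior points need $\lambda=0$, and they fail because $u_1^T(Ax+b)=2\varepsilon$. ∎

### C.2 Proof of Theorem 6.2

As in [3], we join long linear chains by nonlinear links. Here the linear pieces are skew-symmetric, which makes the Minty condition hold.

*The linear pieces.* Fix $m\ge1$ and let $k=2m+1$. Let $S\in\mathbb R^{k\times k}$ be skew-symmetric and tridiagonal, with $S_{j+1,j}=\alpha_j$. Take $\alpha_1=\alpha_{k-1}=m^{-1/2}$ and all other $\alpha_j=1$. Then $\|S\|\le2$.

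Define $\phi\in\mathbb R^k$ by $\phi_1=\phi_k=1$, $\phi_j=m^{-1/2}$ for the other odd $j$, and $\phi_j=0$ for even $j$. Then $S\phi=0$ and $\|\phi\|^2\le3$.

The $m$ even coordinates of $Sv$ sum to $(v_1-v_k)/\sqrt m$. By Cauchy–Schwarz,

$$
|v_1-v_k|\le m\,\|(Sv)_{\rm even}\|. \tag{6}
$$

*The map.* Fix a smooth $h:\mathbb R\to[0,1]$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. For $x=(x^1,\dots,x^N)\in(\mathbb R^k)^N$, define

$$
G^i(x)=mSx^i-h(x^{i-1}_k)\,h(3-x^i_1)\,e_1,\qquad x^0_k:=1.
$$

This is a chain of length $Nk$. Its nonlinear terms depend on disjoint sets of at most two coordinates and appear in distinct output coordinates. So, for a universal constant $C_0$, the map $G$ is $(2m+C_0)$-Lipschitz and has $C_0$-Lipschitz Jacobian.

*The Minty condition.* Let $x_\star=(3\phi,\dots,3\phi)$, so that $\|x_\star\|^2\le27N$. Since $S$ is skew-symmetric and $S\phi=0$,

$$
G(x)^T(x-x_\star)=\sum_{i=1}^Nh(x^{i-1}_k)\,h(3-x^i_1)\,(3-x^i_1)\ge0.
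$$

*A small value forces a nonzero last coordinate.* Suppose $\|G(x)\|\le1/2$. We show by induction that $x^i_k\ge1$ for every $i$. If $x^{i-1}_k\ge1$, then

$$
h(3-x^i_1)=|\phi^TG^i(x)|\le\sqrt3/2<1,
$$

so $x^i_1>2$. The even coordinates of $G^i(x)$ are those of $mSx^i$. Hence (6) gives $|x^i_1-x^i_k|\le1/2$, and $x^i_k\ge1$.

*Scaling.* By translation, take $y_0=0$. Set

$$
r=2\sqrt{\frac{C_0\varepsilon}\rho},\qquad m=\Big\lfloor\frac{\beta r}{8\varepsilon}-\frac{C_0}2\Big\rfloor,\qquad N=\Big\lfloor\frac{D^2}{27r^2}\Big\rfloor,
$$

and let $F(y)=4\varepsilon\,G_U(y/r)$ with $\chi=0$. Then $F$ satisfies Assumption A with $y_\star=rUx_\star$.

The restriction on $\varepsilon$ gives $m=\Omega(\beta/\sqrt{\rho\varepsilon})$ and $N=\Omega(\rho D^2/\varepsilon)$, both at least $1$. Every point $y$ orthogonal to the last column of $U$ has $\|F(y)\|>2\varepsilon$. By Lemma C.1, the algorithm needs at least

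$$
Nk-1=\Omega\big(\beta\rho^{1/2}D^2\varepsilon^{-3/2}\big)
$$

queries. ∎

## References

[1] Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 2020. arXiv:2003.04546.

[2] I. Anagnostides, I. Panageas, and J. Yan. On the role of geometry in solving variational inequalities. arXiv:2611.04151, 2026.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*, 2021.

[4] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 2024.

[6] M. J. Cowen and R. G. Douglas. Complex geometry and operator theory. *Acta Mathematica*, 1978.

[7] C. D. Dang and G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Computational Optimization and Applications*, 2015.

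[8] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[9] J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.

[10] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.

[11] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

[12] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 1992.

[13] T. Lin and M. I. Jordan. Perseus: a simple and optimal high-order method for variational inequalities. arXiv:2205.03202, 2022.

[14] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 1983.

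[15] A. S. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.

[16] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[17] V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM Journal on Scientific Computing*, 2003.

[18] M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, 1999.

[19] A. Vyas and B. Bullins. Beyond first-order methods for non-convex non-concave min-max optimization. arXiv:2304.08389, 2023.
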